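\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[pro]{Definition}
\newtheorem{ex}[pro]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ham}{\mathcal H}
\newcommand{\val}{\mathbf{val}}
\newcommand{\ee}{\mathbf e}
\newcommand{\co}{\operatorname{co}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotic equilibrium payoffs in frequency-dependent games with non-separable payoffs: a differential approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider frequency-dependent games with finitely many players and actions, perfect monitoring and public randomization. Stage payoffs are arbitrary Lipschitz functions of the frequency of past actions. The $N$-stage and $\lambda$-discounted minmax values converge, at the optimal rates $N^{-1/2}$ and $\lambda^{1/2}$. Our main result is that the sets of exact subgame-perfect and Nash equilibrium payoffs converge too. Outside the two-player zero-sum case, this is proved when every one-shot game satisfies the usual full-dimensionality condition and, for the finite horizon, gives each player two distinct essential equilibrium payoffs. Each limit is characterized by a system of Hamilton--Jacobi inequalities. This extends the corrected theorem of Abdou and Pnevmatikos on zero-sum games with separable payoffs.
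\end{abstract}

\section*{Introduction}

In a frequency-dependent game, the one-shot game played at each stage is determined by the empirical distribution of earlier actions. Such games describe externalities that build up slowly, such as pollution, resource depletion or habits. They go back to Brenner and Witt (2003). Joosten, Brenner and Witt (2003) obtained folk theorems for the infinite game with limiting average payoffs. Long finite games and patient discounted games require a different analysis, because the frequency moves on the same time scale as the horizon.

Abdou and Pnevmatikos (2019) studied two-player zero-sum games with separable payoffs, in which the stage payoff is a function of the current actions plus a linear function of the frequency. Their main theorem stated that the $N$-stage and discounted values converge to the value of one differential game. Their correction (Abdou and Pnevmatikos, 2026) keeps the $N$-stage statement and shows that the discounted limit can be different. It also reports that Pnevmatikos (2026) obtains both limits, with integral formulas, for separable payoffs. The 2019 paper ends with two questions. The first concerns payoffs that are linear in the frequency but not separable. The second concerns limits of Nash equilibrium payoffs in general-sum games.

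In this paper we extend the theorem in both directions. We allow any finite number of players and any Lipschitz dependence on the frequency, under perfect monitoring and with a public randomization device. The minmax values always converge, with an error of order at most $N^{-1/2}$ or $\lambda^{1/2}$. This order is attained by a linear zero-sum game, and the first question is settled.

Our main contribution concerns the second question. Suppose that, at every frequency, the set of feasible and individually rational payoffs of the one-shot game has non-empty interior. Then the sets of subgame-perfect and of Nash equilibrium payoffs of the discounted game converge in the Hausdorff metric. The same holds for the $N$-stage game if, in addition, each one-shot game gives each player two distinct essential equilibrium payoffs. The equilibria are exact, mixed actions are not observed, and the limits do not depend on the initial state. For separable payoffs, the assumptions put no restriction on the externality.

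The single Isaacs equation of the zero-sum case becomes a family of Hamilton--Jacobi inequalities, one for each direction in payoff space. The limit is the largest convex-valued correspondence whose support function satisfies them all. The difficulty is to show that all of this correspondence is approached by exact equilibria. Credible punishments depend on the state, no continuity of them is known in advance, and a small error near the end of the game could grow as it travels backward. We first find small cubes of equilibrium payoffs whose centers depend smoothly on the state. We then shrink the candidate correspondence toward these centers by a multiplicative sup-convolution. This makes the inequalities strict outside the cubes, and strict inequalities can be implemented in the discrete game.

For ordinary repeated games, our assumptions are those of Fudenberg and Maskin (1986) and, apart from essentiality, of Benoit and Krishna (1985); see also Gossner (1995). We borrow their punishment, reward and terminal phases. We also use self-generation (Abreu, Pearce and Stacchetti, 1990) and the direction-by-direction analysis of Fudenberg and Levine (1994). The folk theorems of Dutta (1995) and H\"orner et al.\ (2011) concern finite stochastic games whose limit payoff sets do not depend on the state. Closest to our regime are P\k{e}ski and Wiseman (2015), who consider finitely many states that change infrequently. They already observe that individual rationality after every history need not suffice for perfection. Approximate Nash payoffs of differential games were characterized by Kononenko (1976). On the analytic side, the differential approach to repeated games goes back to Vieille (1992). We use the relaxed limits of Barles and Souganidis (1991) and a derivative-free notion of solution modeled on Subbotin (1995). Our estimate for the minmax values adapts the doubling argument of Crandall and Lions (1984).

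\medskip\noindent
\textbf{Structure of the paper.} Section 1 presents the model. Section 2 introduces the limit inequalities, treats the minmax values and gives a sufficient condition for equilibrium in the discrete game. Section 3 proves the main result, Theorem \ref{main}, and gives two examples. Section 4 lists what remains open.

\section{The frequency-dependent game and preliminary results}

\subsection{Definitions}

Let $P$ be a finite set of players. Player $p$ has a finite action set $I^p$. Put
\[
I=\prod_p I^p,\qquad X=\Delta(I),\qquad \mathcal Z=\mathbb N^I,\qquad \Q=\R_+^I .
\]
The canonical bases of $\R^I$ and $\R^P$ are $(e_i)$ and $(\ee^p)$. On $\R^I$, the $\ell^1$ norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$.

Each $x\in X$ determines a one-shot game $g(x)=(g_i^p(x))$. Throughout the paper we assume that, for some constants $M,\Lambda>0$,
\[
|g_i^p(x)|\le M,\qquad |g_i^p(x)-g_i^p(x')|\le\Lambda\|x-x'\| .
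\]
We put $g(q)=g(q/|q|)$ for $q\in\Q\setminus\{0\}$, and let $g(0)$ be any game bounded by $M$. Payoffs are \emph{separable} if $g_i^p(x)=A_i^p+\langle H^p,x\rangle$ and $g(0)=A$.

The game starts at $z_0=z\in\mathcal Z$. At stage $t\ge1$, the players observe a fresh public signal, uniform on $[0,1]$. They then choose their actions simultaneously and independently. The profile $i_t$ is announced, the payoff vector is $g_{i_t}(z_{t-1})$, and $z_t=z_{t-1}+e_{i_t}$.

\medskip\noindent
\textbf{Notation.}
\begin{itemize}
\item $\B=[-1,1]^P$. A \emph{direction} is a vector $\alpha\in\R^P$ with $\sum_p|\alpha^p|=1$. We write $\alpha\cdot g=\sum_p\alpha^pg^p\in\R^I$.
\item The support function of a correspondence $K$ is $h_K(q,\alpha)=\sup_{w\in K(q)}\alpha\cdot w$.
\item A \emph{Hamiltonian} is a nondecreasing, positively homogeneous map $\Ham:\R^I\to\R$ with $\Ham(\xi+c\mathbf 1)=\Ham(\xi)+c$ for $c\in\R$. It is $1$-Lipschitz for the sup norm.
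\item Let $v$ range over $\prod_{p'\ne p}\Delta(I^{p'})$, and let $i^p\otimes v\in X$ be the product distribution. We use the Hamiltonians
\[
\val^p(\xi)=\min_v\max_{i^p}\langle\xi,i^p\otimes v\rangle,
\qquad
\Ham_\alpha(\xi)=
\begin{cases}
-\val^p(-\xi)&\text{if }\alpha=-\ee^p,\\
\max_i\xi_i&\text{for all other directions.}
\end{cases}
\]
Note that $\Ham_\alpha\le\max$ in all cases.
\end{itemize}

\subsection{The games $\Gamma_N(z)$ and $\Gamma_\lambda(z)$}

In $\Gamma_N(z)$ each of the first $N$ stages has weight $1/N$. In $\Gamma_\lambda(z)$ stage $t$ has weight $\lambda(1-\lambda)^{t-1}$. Let $\mathbf V_N^p(z)$ be the minmax value of player $p$ in $\Gamma_N(z)$. Let $\mathbf S_N(z)$ and $\mathbf E_N(z)$ be the sets of subgame-perfect and Nash equilibrium payoffs. Define $\mathbf V^p_\lambda$, $\mathbf S_\lambda$ and $\mathbf E_\lambda$ likewise.

We treat the two evaluations together, by means of a density $f$, a horizon $\bar s$ and a step $\delta\le1$:
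\[
\begin{array}{llll}
\text{average case:}&f=\mathbf 1_{[0,1)},&\bar s=1,&1/\delta\in\mathbb N;\\
\text{discounted case:}&f(s)=e^{-s},&\bar s=\infty.&
\end{array}
\]
Put $F(s)=\int_s^\infty f$. For $q\in\Q$ we write $s=|q|$ and $x=q/s$, and we evaluate $f$ and $F$ at $s$ unless another argument is shown. Put
\[
\ell(q)=f(s)g(q),\qquad \theta(q)=F(s)-F(s+\delta).
\]
The \emph{grid} is $\delta\mathcal Z$. In the rescaled game, the profile $i$ played at the grid point $q$ pays $\theta(q)g_i(q)$ and leads to $q+\delta e_i$. Payoffs are summed over the stages.

Denote by $V_\delta^p(q)$, $S_\delta(q)$ and $E_\delta(q)$ the minmax value and the two equilibrium payoff sets of the rescaled game started at $q$. Then
\begin{equation}\label{scale}
\mathbf S_N(z)=\frac{S_\delta(\delta z)}{F(\delta|z|)}\ \text{ for }\delta=\frac1{N+|z|},
\qquad
\mathbf S_\lambda(z)=\frac{S_\delta(\delta z)}{F(\delta|z|)}\ \text{ for }\delta=-\ln(1-\lambda),
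\end{equation}
and the same relations hold for $\mathbf E$ and $\mathbf V^p$. As is standard for finite actions and summable weights, $S_\delta(q)$ is non-empty and compact (Fudenberg and Levine, 1983; Abreu, Pearce and Stacchetti, 1990). Both sets are convex by public randomization, and $S_\delta(q)\subset E_\delta(q)\subset MF\B$.

Our basic recursive inequality, for a function $u_\delta$ on the grid, is
\begin{equation}\label{rec}
u_\delta(q)\le\Ham\Big(\big(\theta(q)\,\alpha\cdot g_i(q)+u_\delta(q+\delta e_i)\big)_{i\in I}\Big).
\end{equation}
It holds in three situations.
\begin{itemize}
\item By dynamic programming, $V_\delta^p$ satisfies \eqref{rec} with equality for $(\alpha,\Ham)=(\ee^p,\val^p)$. The opponents hold $p$ to $V_\delta^p$ by choosing a minimizing $v$ at each state.
\item $h_{E_\delta}(\cdot,\alpha)$ satisfies \eqref{rec} with $\Ham=\max$, because continuations along a Nash equilibrium path are almost surely Nash equilibria.
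\item $h_{S_\delta}(\cdot,\alpha)$ satisfies \eqref{rec} with $\Ham=\Ham_\alpha$. For $\alpha=-\ee^p$ this holds because player $p$ may choose any current action, and then receives at least his lowest subgame-perfect payoff.
\end{itemize}

\begin{lem}[Compensation]\label{comp}
If $w+Mk\delta\B\subset S_\delta(q')$ for every $q'$ reached from $q$ in exactly $k$ stages, then $w\in S_\delta(q)$. The same holds for $E_\delta$.
\end{lem}

\begin{proof}
Let $G$ be the payoff vector accumulated in the $k$ stages. Continue with an equilibrium paying $w-G$. All players are then indifferent during these stages.
\end{proof}

Finally, put $\theta_k=F(k\delta)-F((k+1)\delta)$. We have $\theta_k\le\delta$ and $\sum_k\theta_k\le1$. Hence, for $|q|=|q'|=t\delta$ with $t\ge1$,
\begin{equation}\label{sums}
\sum_{k\ge1}\frac{\theta_k}{\sqrt k}\le3\sqrt\delta,
\qquad
\sum_{k\ge t}\theta_k\frac{\|q-q'\|}{k\delta}\le5\sqrt{\|q-q'\|}.
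\end{equation}
For the first bound, split the sum at $1/\delta$. The second follows from the first, since $y\le\sqrt{2y}$ on $[0,2]$.

\section{A differential approach}

\subsection{The heuristic PDE and its subsolutions}

If $u_\delta$ tends to a smooth function $u$, a formal expansion of \eqref{rec} gives
\[
\Ham\big(\alpha\cdot\ell(q)+\nabla u(q)\big)\ge0 .
\]
No separate time variable is needed, since time is $|q|$. We use the following integrated form, which also makes sense at the origin and for discontinuous functions.

\begin{defi}
A function $u:\Q\to\R$ with $|u|\le MF$ is an \emph{$(\alpha,\Ham)$-subsolution} if, for all $q\in\Q$, $\xi\in\R^I$ and $\tau>0$,
\begin{equation}\label{sub}
u(q)\le\sup_{y\in X}\big\{u(q+\tau y)-\tau\langle\xi,y\rangle\big\}
+\int_0^\tau\max_{y\in X}\Ham\big(\alpha\cdot\ell(q+ry)+\xi\big)\,dr .
\end{equation}
It is a \emph{supersolution} if $-u$ is a subsolution for the direction $-\alpha$ and the Hamiltonian $\xi\mapsto-\Ham(-\xi)$.
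\end{defi}

Taking $\xi=0$ shows that every subsolution satisfies
\begin{equation}\label{forward}
u(q)\le\sup_{y\in X}u(q+\tau y)+M\tau .
\end{equation}

\begin{lem}\label{stab}
Suppose that $|u_\delta|\le MF$ and that \eqref{rec} holds for every $\delta$. Then
\[
\overline u(q)=\limsup_{\delta\to0,\ \delta\mathcal Z\ni q'\to q}u_\delta(q')
\]
is an $(\alpha,\Ham)$-subsolution.
\end{lem}

\begin{proof}
Fix $q,\xi,\tau$, and take a sequence $q_\delta\to q$ with $u_\delta(q_\delta)\to\overline u(q)$. At every grid point $q'$, \eqref{rec} implies
\[
u_\delta(q')\le\Ham\big(\theta(q')\alpha\cdot g(q')+\delta\xi\big)+\max_i\{u_\delta(q'+\delta e_i)-\delta\xi_i\}.
\]
Iterate this $n=\lfloor\tau/\delta\rfloor$ times from $q^0=q_\delta$. We get points $q^m\in q_\delta+m\delta X$ such that
\[
u_\delta(q^0)\le u_\delta(q^n)-\langle\xi,q^n-q^0\rangle
+\sum_{m<n}\delta\,\Ham\Big(\frac{\theta(q^m)}\delta\,\alpha\cdot g(q^m)+\xi\Big).
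\]
Along a subsequence, $q^n$ tends to a point of $q+\tau X$. The sum is the integral of a uniformly bounded step function. At each $r\in(0,\tau)$ with $|q|+r\ne\bar s$, the upper limit of that function is at most the integrand in \eqref{sub}. Fatou's lemma gives the result.
\end{proof}

\subsection{Existence of the limit minmax}

\begin{pro}\label{minmax}
For each player $p$, exactly one function $W^p$ is both an $(\ee^p,\val^p)$-subsolution and an $(\ee^p,\val^p)$-supersolution. Every such supersolution is at least $W^p$. There is a constant $C=C(M,\Lambda)$ such that
\begin{equation}\label{rate}
|V_\delta^p(q)-W^p(\hat q)|\le C\sqrt{|q-\hat q|+\delta}
\qquad(q\in\delta\mathcal Z,\ \hat q\in\Q).
\end{equation}
\end{pro}

\begin{proof}
We omit the index $p$. Let $u$ be a subsolution. For $t\ge1$ and $d\ge0$, put $\omega_t=2\Lambda/t+M\delta$ and
\[
\Phi_t(d)=\sum_{k\ge t}\theta_k\Big(\frac{\Lambda}{k\delta}\sqrt{d+2(k-t)\delta^2}+\omega_k\Big).
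\]
We claim that, if $q$ is a grid point and $|\hat q|=|q|=t\delta$, then
\begin{equation}\label{double}
u(\hat q)-V_\delta(q)\le\Phi_t(\|\hat q-q\|^2).
\end{equation}
It suffices to prove this for $t\le n$ with the extra term $2MF(n\delta)$, and then to let $n\to\infty$. With this term, the bound is clear for $t=n$. We argue by backward induction.

Put $D=\hat q-q$ and $d=\|D\|^2$. For every $\xi$, inequality \eqref{sub} with $\tau=\delta$ and the recursive equation give
\begin{align*}
u(\hat q)&\le\val(\theta_tg(\hat q)+\delta\xi)+\theta_t\omega_t+\sup_{y\in X}\{u(\hat q+\delta y)-\delta\langle\xi,y\rangle\},\\
V_\delta(q)&\ge\val(\theta_tg(q)+\delta\xi)+\min_i\{V_\delta(q+\delta e_i)-\delta\xi_i\}.
\end{align*}
Here $\theta_t\omega_t$ bounds the effect of the variation of $f$ and $g$ during one step. The two $\val$ terms differ by at most $\theta_t\Lambda\sqrt d/(t\delta)$.

Choose $\xi=2\Phi_{t+1}'(d+2\delta^2)D$. The function $\Phi_{t+1}$ is concave and nondecreasing, and $\|y-e_i\|^2\le2$. Therefore
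\[
\Phi_{t+1}\big(\|D+\delta(y-e_i)\|^2\big)-\delta\langle\xi,y-e_i\rangle\le\Phi_{t+1}(d+2\delta^2).
\]
Subtracting the bound on $V_\delta(q)$ from the bound on $u(\hat q)$ completes the induction.

By \eqref{sums}, the right side of \eqref{double} is at most $C\sqrt{\|D\|+\delta}$. Now take any $\hat q$ and any grid point $q$. Move both forward to the first multiple of $\delta$ that exceeds $\max(|q|,|\hat q|)$, using \eqref{forward} and $V_\delta(q)\ge\min_iV_\delta(q+\delta e_i)-M\delta$. Since both functions are bounded, we obtain
\[
u(\hat q)\le V_\delta(q)+C\sqrt{|q-\hat q|+\delta}.
\]
The argument applies to any Hamiltonian, so supersolutions satisfy the symmetric estimate.

Let $\overline V$ and $\underline V$ be the upper and lower limits of $V_\delta$ in the sense of Lemma \ref{stab}. The estimates show that every subsolution is at most $\underline V$ and every supersolution is at least $\overline V$. By that lemma, $\overline V$ is a subsolution and $\underline V$ is a supersolution. Hence they coincide, and their common value $W$ has all the stated properties.
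\end{proof}

\subsection{The limit correspondences $S$ and $E$}

\begin{defi}
A \emph{tube} assigns to each $q\in\Q$ a non-empty compact convex set $K(q)\subset MF\B$.
\begin{itemize}
\item It is a \emph{perfect tube} if $h_K(\cdot,\alpha)$ is an $(\alpha,\Ham_\alpha)$-subsolution for every direction $\alpha$.
\item It is a \emph{Nash tube} if $h_K(\cdot,\alpha)$ is an $(\alpha,\max)$-subsolution for every direction $\alpha$, and $w^p\ge W^p(q)$ for all $q$, $p$ and $w\in K(q)$.
\end{itemize}
\end{defi}

\begin{pro}\label{outer}
There are a largest perfect tube $S$ and a largest Nash tube $E$, and $S\subset E$. If $\delta\to0$ and grid points $q_\delta$ tend to $q$, then all limit points of $S_\delta(q_\delta)$ lie in $S(q)$, and all limit points of $E_\delta(q_\delta)$ lie in $E(q)$.
\end{pro}

\begin{proof}
Let $K(q)$ be the closed convex hull of the limit points of $S_\delta(q_\delta)$, over all such sequences. Its support function is the upper limit of $h_{S_\delta}$. By Lemma \ref{stab}, $K$ is a perfect tube. In the same way, using \eqref{rate}, the sets $E_\delta$ produce a Nash tube.

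A supremum of subsolutions is a subsolution. So the closed convex hull of the union of all perfect tubes is a perfect tube, and likewise for Nash tubes. Finally, $-h_S(\cdot,-\ee^p)$ is an $(\ee^p,\val^p)$-supersolution, so it is at least $W^p$. As $\Ham_\alpha\le\max$, this gives $S\subset E$.
\end{proof}

\subsection{A sufficient condition in the discretized game}

The next proposition turns strict inequalities into exact equilibria. The terms $o(1)$ refer to $\delta\to0$ and are uniform in all other variables.

\begin{pro}\label{discrete}
For all $\gamma,L>0$ there are an integer $k$ and a number $R$, depending only on $\gamma,L,M$, with the following property.

Fix $s_0>0$. For each $\delta$ in a sequence tending to $0$, let $K(q)$ be non-empty compact convex sets defined for $s_0\le|q|\le s_1$. Both $K$ and $s_1$ may depend on $\delta$. In the average case, suppose $s_1\le1-\delta$. If $s_1=\infty$, suppose $K(q)\to\{0\}$ as $|q|\to\infty$. Assume that
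\begin{equation}\label{lip}
|h_K(q,\alpha)-h_K(q',\alpha)|\le L\,\theta(q)\|q-q'\|/\delta\qquad\text{whenever }|q|=|q'|.
\end{equation}
Assume also that, at each grid point $q$ of this range and for each direction $\alpha$, one of the following holds:
\begin{enumerate}
\item[(a)] $h_K(q,\alpha)+2R\theta(q)\le h_{S_\delta}(q,\alpha)$;
\item[(b)] $|q|+k\delta\le s_1$, and there is $\xi$ with $\|\xi\|\le L$, $\Ham_\alpha(\alpha\cdot g(q)+\xi)\ge\gamma$ and
\[
h_K(q+\delta n,\alpha)\ge h_K(q,\alpha)+\theta(q)\big(\langle\xi,n\rangle-o(1)\big)\qquad(n\in\Q,\ |n|\le k).
\]
\end{enumerate}
Then, for small $\delta$, we have $K(q)\subset S_\delta(q)$ at all grid points of the range.
\end{pro}

\begin{proof}
Choose
\[
\sigma=2M+2L+1,\qquad k\ge\frac2\gamma\Big(\sigma+\frac{4L^2}\gamma+1\Big),\qquad R=k(M+4L)+\gamma k^2+\sigma+2 .
\]
Put
\[
\widehat K(q)=K(q)+R\theta(q)\B,\qquad \nu^p(q)=\min_{w\in\widehat K(q)}w^p-\sigma\theta(q).
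\]
We will define a \emph{threat} against each player $p$ at each grid point $q$ of the range. This is a vector whose $p$-th coordinate is at most $\nu^p(q)$. Call a vector \emph{admissible} at $q$ if it is a threat or belongs to $\widehat K(q)\cup S_\delta(q)$.

We show that each admissible vector is a finite lottery over vectors of two kinds: elements of $S_\delta(q)$, and subgame-perfect payoffs of games of $1$ to $k$ stages with admissible terminal payoffs. Concatenating these pieces defines a strategy profile. If $s_1=\infty$, the admissible vectors tend to $0$ at infinity, so in all cases they are the true continuation payoffs. The one-shot deviation principle then proves the proposition.

Over $k$ stages, $g$ varies by $o(1)$ and $\theta$ varies by a factor $1+o(1)$. We fix $q$ and measure payoffs in units of $\theta(q)$.

\medskip\noindent
\emph{Step 1: the vectors of $\widehat K(q)$.} By (a), (b) and $\Ham_\alpha\le\max$, comparison of support functions gives
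\[
\widehat K(q)\subset\co\Big(S_\delta(q)\cup\bigcup_i\big(g_i(q)+\widehat K(q+\delta e_i)\big)\Big).
\]
If (a) holds in all directions, $S_\delta(q)$ alone suffices.

To implement $g_i(q)+w'$ with $w'\in\widehat K(q+\delta e_i)$, prescribe $i$. Follow a unilateral deviation by the threat against the deviator, and any other deviation by an element of $S_\delta$. By \eqref{lip}, a deviator gains at most $2M+2L-\sigma+o(1)<0$.

\medskip\noindent
\emph{Step 2: the threat against $p$.} If (a) holds for $\alpha=-\ee^p$, take an element of $S_\delta(q)$ that is worst for $p$. This works because $R\ge\sigma$.

Otherwise (b) provides $\xi$ and mixed actions $v$ of the opponents such that
\begin{equation}\label{pun}
\langle g^p(q)-\xi,\,j^p\otimes v\rangle\le-\gamma\quad(j^p\in I^p),
\qquad
\nu^p(q+\delta n)\le\nu^p(q)-\langle\xi,n\rangle+o(1)\quad(|n|\le k).
\end{equation}
Fix any $i^p\in I^p$. Put $y=i^p\otimes v$ and $\bar q=q+\delta ky$. Let $\bar w\in K(\bar q)$ minimize the $p$-th coordinate. By \eqref{lip},
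\begin{equation}\label{room}
\bar w+\big(R-L\|n-ky\|-o(1)\big)\B\subset\widehat K(q+\delta n)\qquad(|n|=k),
\end{equation}
where $\|n-ky\|\le2k$. Let $G\in kM\B$ be the payoff accumulated in the next $k$ stages.

If $\bar w^p\le\nu^p(q)$, take $\bar w$ as the threat. The terminal payoff $\bar w-G$ is admissible by \eqref{room}, and it makes all players indifferent.

Suppose now that $\bar w^p>\nu^p(q)$. Prescribe $(i^p,v)$ for $k$ stages. If $p$ departs from $i^p$, stop and use the threat against him at the new state. Otherwise give each opponent $p'$ the terminal payoff $\bar w^{p'}-G^{p'}$. The opponents are then indifferent among all their actions.

It remains to define the terminal payoff of $p$. Let $n_t$ count the profiles played in the first $t$ stages, and put $Z_t=n_t-ty$. Let $\bar g_t$ be the expected payoff of $p$ at stage $t$, given the past, under the prescription. Thus $\bar g_t=\langle g^p(q),y\rangle+o(1)$. Define
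\[
Y_t=\nu^p(q)-\sum_{m=1}^t\bar g_m-\langle\xi,Z_t\rangle+\frac\gamma4\Big(\|Z_t\|^2-t(1-\|y\|^2)\Big),
\]
and give $p$ the terminal payoff $Y_k$. The last two terms have increments of conditional mean zero. So $Y_t$ is his continuation payoff after every history of the phase, and $Y_0=\nu^p(q)$. By \eqref{pun}, for small $\delta$,
\begin{equation}\label{Y}
Y_t\ge\nu^p(q)-\langle\xi,n_t\rangle+\frac\gamma2t+\frac\gamma4\|Z_t\|^2 .
\end{equation}
By \eqref{pun} again, a deviation at stage $t+1$ gives him at most $\nu^p(q)-\langle\xi,n_t\rangle-\gamma+o(1)\le Y_t$.

We finally check that the terminal vector is admissible. By \eqref{pun},
\[
\nu^p(q)-\langle\xi,ky\rangle\ge\nu^p(\bar q)-o(1)=\bar w^p-R-\sigma-o(1).
\]
Also $\frac\gamma4\|Z_k\|^2-2L\|Z_k\|\ge-4L^2/\gamma$. With \eqref{Y} and the choice of $k$, this gives
\[
Y_k-\bar w^p\ge-R+L\|Z_k\|+1-o(1).
\]
Since $\bar w^p>\nu^p(q)$, we also have $Y_k-\bar w^p\le kM+2kL+\gamma k^2\le R-2kL-1$. Hence the terminal vector lies in the cube \eqref{room}, and $(\nu^p(q),\bar w^{-p})$ is the required threat.
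\end{proof}

\section{Existence of the limit equilibrium payoffs in $\Gamma_N(z)$ and $\Gamma_\lambda(z)$}

An equilibrium of a one-shot game is \emph{essential} if each of its neighborhoods contains an equilibrium of every game with sufficiently close payoffs (Wu and Jiang, 1962). Strict equilibria are essential. We use two assumptions.

\begin{enumerate}
\item[(A1)] For every $x\in X$, the set $\{w\in\co\{g_i(x):i\in I\}: w^p\ge\val^p(g^p(x))\text{ for all }p\}$ has non-empty interior in $\R^P$.
\item[(A2)] For every $x\in X$ and $p\in P$, the game $g(x)$ has two essential equilibria that give different payoffs to $p$.
\end{enumerate}
For separable payoffs these are conditions on $A$ alone. Until Theorem \ref{main}, we assume (A1), and also (A2) in the average case.

By (A1) there are $r>0$ and a smooth map $\bar c:X\to M\B$ such that
\begin{equation}\label{center}
\Ham_\alpha(\alpha\cdot g(x))\ge\alpha\cdot\bar c(x)+3r\qquad\text{for all }x\text{ and }\alpha .
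\end{equation}
Indeed, an interior point given by (A1) works locally, and a finite partition of unity glues these choices. We have
\begin{equation}\label{grad}
\partial_i\big(F(s)\bar c(x)\big)=f(s)\big(d_i(q)-\bar c(x)\big),
\qquad d_i(q)=\frac{F(s)}{sf(s)}\,\bar c\,'(x)(e_i-x).
\end{equation}
For both evaluations, $F/f$ is nonincreasing and $F/(sf)\to0$ as $s\uparrow\bar s$. Fix $T_0\in(0,\bar s)$ such that $d_i(q)\in r\B$ whenever $T_0\le s<\bar s$.

\begin{lem}\label{late}
For every $T_2<\bar s$ and all small $\delta$,
\[
F(s)\big(\bar c(x)+\tfrac r2\B\big)\subset S_\delta(q)\qquad\text{at all grid points with }T_0\le s\le T_2 .
\]
\end{lem}

\begin{proof}
Consider $K_0(q)=F(s)(\bar c(x)+r\B)$ for $T_0\le s<\bar s$, and put $\xi_i=\alpha\cdot(d_i(q)-\bar c(x))-r$. By \eqref{center}, $\Ham_\alpha(\alpha\cdot g(q)+\xi)\ge r$. By \eqref{grad} and Taylor's formula, $K_0$ satisfies \eqref{lip} and the inequalities involving $\xi$ in (b), with $\gamma=r$ and some constant $L_0$. In the discounted case, Proposition \ref{discrete} with $s_1=\infty$ finishes the proof.

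In the average case we need a terminal phase.

\medskip\noindent
\emph{Claim.} For every $R'>0$ there are $n_0\ge1$ and a smooth map $c_0:X\to\R^P$ such that, for small $\delta$, we have $\delta(c_0(x)+R'\B)\subset S_\delta(q)$ at all grid points with $s=1-n_0\delta$.

\medskip
Fix $x_0\in X$. Let $\mathcal L_n$ be the set of vectors whose distance to $S_\delta(q)/\delta$ tends to $0$ as $\delta\to0$ and $x\to x_0$, with $s=1-n\delta$. It is convex, and $\mathcal L_0=\{0\}$.

If $w\in\mathcal L_n$ and $m$ is an essential equilibrium payoff of $g(x_0)$, then $w+m\in\mathcal L_{n+1}$. To see this, choose a continuation close to $w$ after every profile. The resulting one-shot game is close to $g(x_0)+w$, so it has an equilibrium payoff close to $m+w$.

By (A2) there are essential equilibrium payoffs $m_p$, and a convex combination $\bar m$ of essential equilibrium payoffs, with $\bar m^p>m_p^p$ for all $p$. We have $n\bar m\in\mathcal L_n$ and $nm_p\in\mathcal L_n$ for all $n$.

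Given $j$, choose $n$ with $n(\bar m^p-m_p^p)>2jM$ for all $p$. Then $n\bar m+l\,g_i(x_0)\in\mathcal L_{n+l}$ for every profile $i$ and every $l\le j$. This follows by induction on $l$. Prescribe $i$, and answer a deviation of $p$ with a continuation close to $(n+l-1)m_p$. The incentives are strict. By convexity and (A1), $\mathcal L_{n+j}$ contains a cube of radius greater than $R'$ if $j$ is large.

Now let $O_n$ be the set of $x_0$ with the following property: some fixed cube of radius greater than $R'$ lies in $S_\delta(q)/\delta$ whenever $\delta$ is small, $s=1-n\delta$ and $x$ is near $x_0$. These sets are open. They cover $X$, by the preceding paragraph and the convexity of $S_\delta(q)$.

They also increase with $n$. Indeed, in the additional stage one can play an equilibrium of $g(x_0)$ and add the small vector $g_i(x_0)-g_i(x)$ to the continuation after profile $i$. By compactness, $O_{n_0}=X$ for some $n_0\ge1$. A partition of unity gives $c_0$, which proves the claim.

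\medskip
Let $k,R$ be given by Proposition \ref{discrete} for $\gamma=r$ and $L=L_0+1$. Apply the claim with $R'=2R+k(2M+r)+1$. For $T_0\le s\le s_1=1-n_0\delta$, put
\[
K(q)=\delta c_0(x)+(1-s-n_0\delta)(\bar c(x)+r\B).
\]
The difference $h_K-h_{K_0}$ is $\delta$ times a fixed smooth function of $x$. So \eqref{lip} holds for small $\delta$, and (b) holds whenever $s+k\delta\le s_1$.

At the remaining grid points, Lemma \ref{comp} gives $\delta(c_0(x)+(R'-kM-1)\B)\subset S_\delta(q)$, which implies (a). Hence $K\subset S_\delta$. Since $h_K=h_{K_0}+O(\delta)$ and $F(T_2)>0$, the lemma follows.
\end{proof}

We next extend these cubes back to the origin. Fix $T'\in(T_0,\bar s)$.

\begin{lem}\label{cubes}
Every sequence $\delta\to0$ has a subsequence for which the following holds. There are $r_1>0$ and a smooth map $c:\{q\in\Q:|q|<\bar s\}\to\R^P$, equal to $F(s)\bar c(x)$ for $s\ge T'$, such that for every $T_2<\bar s$ and all small $\delta$,
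\begin{equation}\label{safe}
c(q)+r_1F(s)\B\subset S_\delta(q)\qquad\text{at all grid points with }s\le T_2 .
\end{equation}
In particular, $c(q)\in MF\B$.
\end{lem}

\begin{proof}
Put $r_1=rF(T')/8$. Stop the game at the last multiple of $\delta$ not exceeding $T'$, with terminal payoff $F\bar c$. Let $c_\delta(q)$ be a subgame-perfect payoff of this finite game started at $q$. By Lemma \ref{late}, at each terminal state the cube of radius $4r_1$ around $F\bar c$ lies in $S_\delta$.

Let $q'$ be a grid point with $|q'|=|q|>0$. Play the same sequence of profiles from $q$ and from $q'$. By \eqref{sums}, the total payoffs, including the terminal ones, differ by at most $C\sqrt{|q-q'|}$. Choose $\eta>0$ such that
\[
C\sqrt{6\eta}\le r_1,\qquad 3M\eta\le r_1,\qquad T_0+2\eta<T' .
\]
If $|q-q'|\le6\eta$, we can offset this difference exactly by adjusting the terminal payoff of the game started at $q'$. We can further add any constant vector of $3r_1\B$. The equilibrium strategies from $q$ then remain subgame perfect from $q'$. Therefore
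\[
c_\delta(q)+3r_1\B\subset S_\delta(q').
\]

Given $q^*\in\Q$ with $|q^*|\le T_0$, choose a grid point $q$ with $|q-q^*|\le2\eta$ and $|q|\ge|q^*|+\eta$. Let $q''$ be a grid point with $|q''-q^*|<\eta$. It precedes $q$ by at most $3\eta$ in time, and all its successors at time $|q|$ lie within $6\eta$ of $q$. Lemma \ref{comp} gives $c_\delta(q)+2r_1\B\subset S_\delta(q'')$.

Cover $\{s\le T_0\}$ by finitely many of these open balls of radius $\eta$. Pass to a subsequence along which the corresponding vectors $c_\delta(q)$ converge. On each ball, a constant map then satisfies \eqref{safe}. On $\{T_0<s<\bar s\}$, the map $F\bar c$ satisfies it by Lemma \ref{late}. Since $S_\delta(q)$ is convex, a smooth partition of unity gives $c$.
\end{proof}

We now regularize subsolutions by shrinking them toward $c$. Let $a$ be a positive smooth function on $(0,\bar s)$, and let $\kappa>0$. Both are chosen below. For $\eps\in(0,1)$, put
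\[
\chi(s,D)=a(s)\sqrt{\eps^2+\|D\|^2}+\eps F(s)^{-\kappa}.
\]
For a function $u$ associated with the direction $\alpha$, put
\begin{equation}\label{conv}
u^\eps(q)=\alpha\cdot c(q)+\sup_{\hat q\in\Q,\ |\hat q|=s}e^{-\chi(s,\hat q-q)}\big(u(\hat q)-\alpha\cdot c(\hat q)\big).
\end{equation}
This operation preserves support functions. If $K$ is a tube and $u=h_K(\cdot,\alpha)$, then $u^\eps=h_{K^\eps}(\cdot,\alpha)$, where
\[
K^\eps(q)=c(q)+\overline{\co}\bigcup_{|\hat q|=s}e^{-\chi(s,\hat q-q)}\big(K(\hat q)-c(\hat q)\big).
\]

\begin{pro}\label{reg}
One can choose $a$ and $\kappa$ independently of $\eps$, with $a(s)=O(s^{-1/2})$ as $s\to0$, so that the following holds. For every $\eps$ there are $T_1<\bar s$ and $\gamma,L>0$ such that, for every direction $\alpha$, every $\Ham\in\{\Ham_\alpha,\max\}$, every $(\alpha,\Ham)$-subsolution $u$ and every $q$ with $\eps/2\le s<\bar s$, one of the following holds:
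\begin{enumerate}
\item[(A)] $u^\eps(q)\le\alpha\cdot c(q)+r_1F(s)/2$;
\item[(B)] $s\le T_1$, and there is $\xi$ with $\|\xi\|\le L$, $\Ham(\alpha\cdot\ell(q)+\xi)\ge\gamma$ and
\[
u^\eps(q+\tau y)\ge u^\eps(q)+\tau\langle\xi,y\rangle-L\tau^2\qquad(y\in X,\ 0\le\tau\le1/L).
\]
\end{enumerate}
\end{pro}

\begin{proof}
Put $U=u-\alpha\cdot c$, so that $|U|\le2MF$. Put $b=\alpha\cdot\ell+\nabla(\alpha\cdot c)$. By \eqref{center} and \eqref{grad}, there is $\Lambda'>0$ such that, for $T'<s=|q|=|\hat q|<\bar s$,
\begin{equation}\label{bb}
\Ham(b(q))\ge2rf,\qquad \|b(q)-b(\hat q)\|_\infty\le\Lambda'f\,\|q-\hat q\|/s .
\end{equation}
Choose $T\in(T',\bar s)$ with $F(T)/(Tf(T))\le r^2/(72M\Lambda')$. Set
\[
\kappa=\frac r{6M},\qquad a_0=\frac{3\Lambda'}{rT},\qquad a(s)=a_0\Big(1+e^{\beta(T-s)}\sqrt{T/s}\Big).
\]
The constant $\beta>0$ is fixed in Step 3. The function $a$ decreases, and $a_0\le a\le2a_0$ for $s\ge T$.

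Choose $T_1\in(T,\bar s)$ with $2M\exp(-\eps F(T_1)^{-\kappa})\le r_1/2$. Then (A) holds for $s\ge T_1$.

Suppose that (A) fails at $q$, so that $s\le T_1$. Take $\hat q$ with $|\hat q|=s$, and write
\[
D=\hat q-q,\qquad \rho=\sqrt{\eps^2+\|D\|^2},\qquad \psi=e^{-\chi(s,D)},\qquad \hat U=U(\hat q).
\]
We consider only points $\hat q$ with $\psi\hat U>r_1F/2$. For each of them we prove (B), with $\alpha\cdot c(q)+\psi\hat U$ in place of $u^\eps(q)$ and with uniform constants. This suffices: take a maximizing sequence in \eqref{conv} and a limit point of the corresponding vectors $\xi$.

\medskip\noindent
\emph{Step 1: the vector $\xi$.} Put $\zeta=\hat U\nabla_D\chi=\hat Ua(s)D/\rho$. The map $\ell$ is Lipschitz on compact subsets of $\{0<|q|<\bar s\}$. Apply \eqref{sub} at $\hat q$ with the vector $\nabla(\alpha\cdot c)(\hat q)+\zeta$. For small $\tau$, we find $\hat y\in X$ such that
\[
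U(\hat q+\tau\hat y)\ge\hat U+\tau\langle\zeta,\hat y\rangle-\tau\Ham(b(\hat q)+\zeta)-O(\tau^2).
\]
For every $y\in X$,
\[
e^{-\chi(s+\tau,\,D+\tau(\hat y-y))}=\psi\big(1-\tau\partial_s\chi-\tau\langle\nabla_D\chi,\hat y-y\rangle\big)+O(\tau^2).
\]
For fixed $\eps$, the remainders are uniform. When we multiply the two expressions, the first-order terms in $\hat y$ cancel. Hence
\[
u^\eps(q+\tau y)\ge\alpha\cdot c(q)+\psi\hat U+\tau\langle\xi,y\rangle-O(\tau^2),
\]
with the uniformly bounded vector
\[
\xi=\nabla(\alpha\cdot c)(q)+\psi\zeta-\psi\big(\Ham(b(\hat q)+\zeta)+\hat U\partial_s\chi\big)\mathbf 1 .
\]
It remains to bound from below
\[
\Delta:=\Ham(\alpha\cdot\ell(q)+\xi)=\Ham(b(q)+\psi\zeta)-\psi\Ham(b(\hat q)+\zeta)-\psi\hat U\partial_s\chi .
\]

\noindent
\emph{Step 2: the case $s\ge T$.} Split the first term of $\Delta$ with weights $1-\psi$ and $\psi$. The Lipschitz property of $\Ham$ gives
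\[
\Delta\ge(1-\psi)\big(\Ham(b(q))-2\|\zeta\|\big)-\psi\|b(q)-b(\hat q)\|_\infty-\psi\hat U\partial_s\chi .
\]
We have
\[
\|\zeta\|\le4Ma_0F,\qquad \|D\|\le\chi/a_0,\qquad \partial_s\chi\le\kappa\chi f/F,\qquad \psi\chi\le1-\psi .
\]
With \eqref{bb} and $0<\hat U\le2MF$, these give
\[
\Delta\ge(1-\psi)f\Big(2r-8Ma_0\frac Ff-\frac{\Lambda'}{a_0T}-2M\kappa\Big).
\]
Each of the three subtracted terms is at most $r/3$. Since $\chi\ge\eps$, we get $\Delta\ge(1-e^{-\eps})\,rf(T_1)>0$.

\medskip\noindent
\emph{Step 3: the case $s\le T$.} In this step, constants are independent of $\eps$ and $\beta$. Here $b$ is bounded and $\|b(q)-b(\hat q)\|_\infty\le C\|D\|/s$. Also $1-\psi\le\chi\le(a+C)\rho$. By homogeneity, the first two terms of $\Delta$ sum to at least
\[
-\|b(q)-\psi b(\hat q)\|_\infty\ge-C\rho\,(a+1/s).
\]
Moreover, $\partial_s\chi\le(a'+C)\rho$, and $r_2\le\psi\hat U\le2M$ with $r_2=r_1F(T)/2$. Therefore, for some $C_1>0$,
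\[
\Delta\ge\rho\big(-r_2a'-C_1(a+1/s)\big).
\]
For $s\le T$ we have $a-a_0\ge a/2$ and $a-a_0\ge a_0\sqrt{T/s}$. Since $\frac\beta2+\frac1{2s}\ge\sqrt{\beta/s}$,
\[
-a'=(a-a_0)\Big(\beta+\frac1{2s}\Big)\ge\frac\beta4\,a+\frac{a_0\sqrt{\beta T}}s .
\]
Fix $\beta$ so large that $-r_2a'\ge2C_1(a+1/s)$ on $(0,T]$. Then $\Delta\ge C_1\eps/T>0$.
\end{proof}

We can now state the main result. The objects $W^p$, $S$ and $E$ depend on the density $f$. We add the subscript $\mathrm{av}$ or $\mathrm{dis}$ to indicate the evaluation.

\begin{thm}\label{main}
Consider a frequency-dependent game with finitely many players and actions, Lipschitz payoffs, perfect monitoring and public randomization.
\begin{enumerate}
\item[(i)] There is $C=C(M,\Lambda)$ such that, for every player $p$ and all $z\in\mathcal Z$, $N\ge1$ and $\lambda\in(0,1)$,
\[
|\mathbf V_N^p(z)-W^p_{\mathrm{av}}(0)|\le C\sqrt{\frac{1+|z|}N},
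\qquad
|\mathbf V_\lambda^p(z)-W^p_{\mathrm{dis}}(0)|\le C\sqrt{(1+|z|)\lambda}.
\]
\item[(ii)] Suppose that the game is two-player zero-sum or satisfies (A1). Then, for every $z$, in the Hausdorff metric,
\[
\lim_{\lambda\to0}\mathbf S_\lambda(z)=S_{\mathrm{dis}}(0),\qquad \lim_{\lambda\to0}\mathbf E_\lambda(z)=E_{\mathrm{dis}}(0).
\]
\item[(iii)] Suppose that the game is two-player zero-sum or satisfies both (A1) and (A2). Then, for every $z$, in the Hausdorff metric,
\[
\lim_{N\to\infty}\mathbf S_N(z)=S_{\mathrm{av}}(0),\qquad \lim_{N\to\infty}\mathbf E_N(z)=E_{\mathrm{av}}(0).
\]
\end{enumerate}
More generally, in the settings of (ii) and (iii), $S_\delta(q_\delta)\to S(q)$ and $E_\delta(q_\delta)\to E(q)$ whenever $\delta\to0$ and grid points $q_\delta$ tend to $q\in\Q$.
\end{thm}

\begin{proof}
Part (i) follows from \eqref{rate} and \eqref{scale}, since the normalization changes the value by at most $M\delta|z|$. For $\lambda>1/2$ the bound is trivial.

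By \eqref{scale}, it remains to prove the last assertion. Let $(K,K_\delta)$ stand for $(S,S_\delta)$ or $(E,E_\delta)$. By Proposition \ref{outer}, all limit points of $K_\delta(q_\delta)$ lie in $K(q)$. This settles every case in which $K(q)$ is a singleton, in particular the case $|q|\ge\bar s$.

In a two-player zero-sum game, apply \eqref{sub} with $\alpha=(\frac12,\frac12)$ and $\xi=0$, and let $\tau\to\infty$. This shows that $w^1+w^2\le0$ on $K(q)$. We also have $w^p\ge W^p(q)$ on $K(q)$, and $W^1+W^2=0$ by the minimax theorem. So $K(q)$ is a singleton.

In the other cases, take any sequence $\delta\to0$ and pass to a subsequence given by Lemma \ref{cubes}. It suffices to show that every $w\in K(q)$ is approached along this subsequence. Fix a small $\eps$. Take $T_1$ from Proposition \ref{reg}, and choose $T_2$ with $\max(T_1,|q|+2\eps)<T_2<\bar s$. We first prove that, for small $\delta$,
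\begin{equation}\label{inner}
K^\eps(q')\subset K_\delta(q')\qquad\text{at all grid points with }\eps/2\le|q'|\le T_2 .
\end{equation}

\noindent
\emph{Subgame-perfect equilibria.} On this range, $f$ is bounded away from $0$ and $\theta=\delta f\,(1+O(\delta))$. The smoothness of $c$ and $\chi$ gives \eqref{lip} for $S^\eps$, with a constant independent of $\delta$. Alternative (B) gives condition (b) of Proposition \ref{discrete}, with the vector $\xi/f$. Alternative (A) and \eqref{safe} give condition (a). That proposition yields \eqref{inner}.

\medskip\noindent
\emph{Nash equilibria.} For small $\delta$, alternative (B) implies that $u^\eps$ satisfies \eqref{rec} at the point considered.

Apply this first to $u=-W^p$, with $\alpha=-\ee^p$ and $\Ham=\Ham_\alpha$. Put $r_3=r_1F(T_2)/2$. At points satisfying (A), inclusion \eqref{safe} gives $u^\eps\le-V_\delta^p-r_3$. Since $-V_\delta^p$ satisfies \eqref{rec} with equality, backward induction extends this bound to the whole range. Now $h_E(\cdot,-\ee^p)\le u$, and \eqref{conv} is monotone in $u$. Therefore
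\begin{equation}\label{slack}
w'^p\ge V_\delta^p(q')+r_3\qquad\text{for all }p\text{ and }w'\in E^\eps(q').
\end{equation}

Apply Proposition \ref{reg} next to $h_E(\cdot,\alpha)$, with $\Ham=\max$. It gives $E^\eps(q')\subset S_\delta(q')$ if $|q'|>T_1$, and otherwise
\[
E^\eps(q')\subset\co\Big(S_\delta(q')\cup\bigcup_i\big(\theta(q')g_i(q')+E^\eps(q'+\delta e_i)\big)\Big).
\]
To implement a vector of the $i$-th set, prescribe $i$ and hold a deviator to his minmax from then on. By \eqref{rate} and \eqref{slack}, he gains at most $O(\sqrt\delta)-r_3<0$. Backward induction gives \eqref{inner}.

\medskip\noindent
\emph{Return to $q_\delta$.} Let $s'$ be a multiple of $\delta$ within $\delta$ of $|q|+\eps$. Let $q'$ be any successor of $q_\delta$ with $|q'|=s'$. By \eqref{forward}, for every $\alpha$ there is $\hat q\in q+(s'-|q|)X$ such that
\[
h_K(\hat q,\alpha)\ge h_K(q,\alpha)-2M\eps .
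\]
For small $\delta$ we have $\|\hat q-q'\|\le3\eps$ and $s'\ge\eps/2$, so that $\chi(s',\hat q-q')=O(\sqrt\eps)$. Then \eqref{conv}, \eqref{inner} and \eqref{safe} give
\[
h_{K_\delta}(q',\alpha)\ge h_K(q,\alpha)-C\sqrt\eps,
\qquad
h_{K_\delta}(q',\alpha)\ge\alpha\cdot c(q)+r_1F(|q|)/2,
\]
with $C$ independent of $\eps$, $\delta$, $q'$ and $\alpha$.

For $w\in K(q)$, put $w_\eps=(1-\eps^{1/4})w+\eps^{1/4}c(q)$. Average the two inequalities with the same weights. For small $\eps$, we obtain $h_{K_\delta}(q',\alpha)>\alpha\cdot w_\eps+2M\eps$ for all $\alpha$. Thus $w_\eps+2M\eps\B\subset K_\delta(q')$ for every such $q'$. By Lemma \ref{comp}, $w_\eps\in K_\delta(q_\delta)$ for small $\delta$. Letting $\eps\to0$ completes the proof.
\end{proof}

For a separable zero-sum game, $W^1_{\mathrm{av}}(0)$ is the number $W(0,0)$ of Abdou and Pnevmatikos (2019), since both are the limit of the $N$-stage values.

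\begin{ex}[The rates in (i) are optimal]
Player 1 chooses $(i,k)\in\{-1,1\}^2$ and player 2 chooses $j\in\{-1,1\}$. Player 2 pays $k$ times the past average of the products $ij$, and pays $0$ at the first stage. This payoff is linear in the frequency.

By randomizing uniformly, either player can make the sum $Z_t$ of the first $t$ products a simple random walk. Player 1 then does best by taking $k$ to be its sign. Hence
\[
\mathbf V^1_N(0)=\frac1N\sum_{t=1}^{N-1}\frac{\mathbb E|Z_t|}t\sim\sqrt{\frac8{\pi N}},
\qquad
\mathbf V^1_\lambda(0)=\sum_{t\ge1}\lambda(1-\lambda)^t\,\frac{\mathbb E|Z_t|}t\sim\sqrt{2\lambda}.
\]
\end{ex}

\begin{ex}[The Nash and subgame-perfect limits can differ]
Consider the separable two-player game with
\[
A=\begin{pmatrix}(2,1)&(0,0)&(-1,-100)\\(0,0)&(1,2)&(-1,-100)\end{pmatrix},
\qquad
H=\begin{pmatrix}(0,0)&(0,0)&(0,100)\\(0,0)&(0,0)&(-10,100)\end{pmatrix}.
\]
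The game $A$ has two strict equilibria, with payoffs $(2,1)$ and $(1,2)$. Its minmax vector is $(-1,2/3)$, and $(1,1)$ is an interior feasible payoff. So (A1) and (A2) hold.

Exchanging sums shows that $\Gamma_N(0)$ amounts to playing $A+r_tH$ at stage $t$, where $r_t=\sum_{m=t}^{N-1}1/m$. In each of these games, the minmax of player 1 is $-1$.

Here is a Nash equilibrium. Play row 2 and column 3 for $t_0$ stages. Afterwards play row 1 and a best reply to it, which is a stage equilibrium. Answer any deviation of player 1 by column 3 until the end, and ignore deviations of player 2. Take $t_0$ maximal such that player 1 gets at least $-1$ overall. Since $10\int_0^{e^{-2}}\ln(1/s)\,ds>3$, we have $r_{t_0}\ge2$ for large $N$. So player 2 always plays a best reply. Player 1 has nonnegative surplus over his minmax at every stage, and his payoff tends to $-1$.

Now take a subgame-perfect equilibrium, and consider any subgame starting at the first stage with $r_t\le1/2$. In it, player 2 can secure $0$, gets at most $2$ per stage, and gets at most $-50$ in column 3. So the expected frequency of that column is at most $1/26$, and player 1 averages at least $-6/26$. He can secure $-1$ at each earlier stage. Therefore
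\[
\min_{w\in S_{\mathrm{av}}(0)}w^1\ge-e^{-1/2}-\tfrac3{13}(1-e^{-1/2})>-1=\min_{w\in E_{\mathrm{av}}(0)}w^1 .
\]
\end{ex}

\section{Conclusion and perspectives}

For Lipschitz payoffs, the minmax values of a frequency-dependent game converge without any separability or zero-sum assumption. Under (A1), together with (A2) for the finite horizon, so do the sets of exact subgame-perfect and Nash equilibrium payoffs. For general-sum games that fail these assumptions, we have only the outer bound of Proposition \ref{outer}. That bound need not be attained, as the finitely repeated prisoner's dilemma shows. We do not know the speed of convergence of the equilibrium sets, or whether public randomization can be dispensed with.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdou, J. M. and Pnevmatikos, N. (2019). Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. \emph{Dynamic Games and Applications} 9, 295--313. arXiv:1901.06522.

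Abdou, J. M. and Pnevmatikos, N. (2026). Correction to: Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. arXiv:2612.44963.

Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58.

Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis} 4.

Benoit, J.-P. and Krishna, V. (1985). Finitely repeated games. \emph{Econometrica} 53.

Brenner, T. and Witt, U. (2003). Melioration learning in games with constant and frequency-dependent pay-offs. \emph{Journal of Economic Behavior and Organization} 50.

Crandall, M. G. and Lions, P.-L. (1984). Two approximations of solutions of Hamilton--Jacobi equations. \emph{Mathematics of Computation} 43.

Dutta, P. K. (1995). A folk theorem for stochastic games. \emph{Journal of Economic Theory} 66.

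Fudenberg, D. and Levine, D. K. (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{Journal of Economic Theory} 31.

Fudenberg, D. and Levine, D. K. (1994). Efficiency and observability with long-run and short-run players. \emph{Journal of Economic Theory} 62.

Fudenberg, D. and Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54.

Gossner, O. (1995). The folk theorem for finitely repeated games with mixed strategies. \emph{International Journal of Game Theory} 24.

H\"orner, J., Sugaya, T., Takahashi, S. and Vieille, N. (2011). Recursive methods in discounted stochastic games: an algorithm for $\delta\to1$ and a folk theorem. \emph{Econometrica} 79.

Joosten, R., Brenner, T. and Witt, U. (2003). Games with frequency-dependent stage payoffs. \emph{International Journal of Game Theory} 31.

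Kononenko, A. F. (1976). On equilibrium positional strategies in nonantagonistic differential games. \emph{Doklady Akademii Nauk SSSR} 231.

P\k{e}ski, M. and Wiseman, T. (2015). A folk theorem for stochastic games with infrequent state changes. \emph{Theoretical Economics} 10, 131--173.

Pnevmatikos, N. (2026). Limit values and uniform optimality in frequency-dependent games with separable payoffs. Working paper, as cited in Abdou and Pnevmatikos (2026).

Subbotin, A. I. (1995). \emph{Generalized Solutions of First-Order PDEs}. Birkh\"auser.

Vieille, N. (1992). Weak approachability. \emph{Mathematics of Operations Research} 17.

Wu, W.-T. and Jiang, J.-H. (1962). Essential equilibrium points of $n$-person non-cooperative games. \emph{Scientia Sinica} 11.

\endgroup
\end{document}
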